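# A Short Proof of Asymptotic FDR Control for Two-Dimensional Confounder Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract** Omics association studies must adjust for confounders while testing thousands of features. The 2dFDR+ procedure of Roy, Chen and Zhang (2022) thresholds a marginal and a conditional test statistic together, and calibrates the two cutoffs by resampling the covariate of interest given the confounders. Their main theorem states that the procedure controls the false discovery rate asymptotically. We give a short, self-contained proof under the same assumptions. The number of null features passing a cutoff has exactly the same distribution in each resample as in the data, so one triangle inequality replaces the asymptotic analysis of the resampled null counts. The rest of the proof uses the variance bound for an average at finitely many cutoffs. It needs no empirical process inequality and no uniform convergence theorem.

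**Keywords:** Conditional Randomization, Confounding Factor, False Discovery Rate, Multiple Testing, Resampling.

## 1 Introduction

An omics feature can appear to be associated with a disease only because both depend on age, sex or batch. The usual remedy is to test each feature conditionally on the confounders and then control the false discovery rate (FDR; Benjamini and Hochberg, 1995). This can lose much power when confounding is strong. For linear models, Yi et al. (2021) recovered power by screening the features with the unadjusted statistic.

Roy et al. (2022) extended the idea to arbitrary outcome distributions and test statistics. Their procedure, 2dFDR+, estimates the number of false rejections by resampling the covariate. Their main result (Theorem 2 of that paper) is that it controls the FDR asymptotically.

Their proof, the only one we know, connects the observed and resampled null counts through a chain of five uniform approximations. The chain passes through rejection probabilities conditional on three different sets of variables. It relies on a multivariate Dvoretzky–Kiefer–Wolfowitz inequality (Naaman, 2021) and on repeated Glivenko–Cantelli arguments. Two lemmas of Cao et al. (2022) then carry the convergence over to ratios and expectations.

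In this work, we prove the same theorem directly. The argument is simpler in the following respects:

1. The chain of approximations is replaced by an equality in distribution. By this equality, the average resampled null count is at least as close in mean to the limit as the observed count is.
2. Convergence is needed only at finitely many fixed cutoffs, and no ratio process has to converge uniformly.
3. The only concentration bound is that an average of $N$ independent $[0,1]$-valued variables has variance at most $1/N$. No result from the multiple testing or empirical process literature is used.

The ingredients have earlier sources. That a resampled covariate can stand in for the observed one under the null is the basis of the conditional randomization test (Candès et al., 2018). Joint invariance of the null statistics underlies permutation methods for multiple testing (Westfall and Young, 1993; Hemerik and Goeman, 2018; Hemerik et al., 2019). We follow Storey et al. (2004) in using a strictly feasible cutoff to confine the selected one, in the two-dimensional form given by Roy et al. (2022). Bounding a monotone function by its values on a grid is the classical device of Pólya (1920). Our contribution is to notice that joint invariance makes most of the original analysis unnecessary.

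Related theory exists for other procedures. Zhao and Nguyen (2020) and Deng et al. (2022) prove asymptotic FDR control with two cutoffs, using different estimates of the number of false rejections. Barber and Samworth (2025) obtain finite-sample FDR bounds, with an inflation factor, for independent compound p-values. These results do not contain the theorem considered here.

Sections 2 and 3 describe the problem and the procedure. Section 4 states the theorem and its consequence for power, and Section 5 concludes. The complete proof is in Section A.2.

## 2 Problem Statement and 2d Rejection Region

We observe $n$ i.i.d. copies $(\mathbf X_i,\mathbf Y_i,\mathbf Z_i)$ of $(\mathbf X,\mathbf Y,\mathbf Z)$, whose law may depend on $n$ and $m$. Here $\mathbf X\in\mathbb R^p$ is the covariate of interest, $\mathbf Y=(Y_1,\dots,Y_m)^\top$ contains the features, and $\mathbf Z\in\mathbb R^d$ contains the confounders. Write $\widetilde{\mathbf X}$, $\widetilde{\mathbf Y}_j$ and $\widetilde{\mathbf Z}$ for the $n$ observations of $\mathbf X$, $Y_j$ and $\mathbf Z$. The hypotheses are
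$$H_{0,j}:\ Y_j\perp\!\!\!\perp\mathbf X\mid\mathbf Z,\qquad 1\le j\le m.$$
Let $\mathcal M_0$ and $\mathcal M_1$ index the true and the false ones, and let $m_0=|\mathcal M_0|$.

Feature $j$ has a real-valued marginal statistic and a real-valued conditional statistic, which we collect as
$$T_j=\big(T_j^M(\widetilde{\mathbf X},\widetilde{\mathbf Y}_j),\ T_j^C(\widetilde{\mathbf X},\widetilde{\mathbf Y}_j,\widetilde{\mathbf Z})\big).$$
Inequalities between pairs are read coordinatewise. A cutoff $t=(t_1,t_2)\in[0,\infty)^2$ gives the rejection set and the rejected fraction
$$\mathcal D(t)=\{j:T_j\ge t\},\qquad R(t)=|\mathcal D(t)|/m.$$

## 3 Oracle Procedure

The theorem of Roy et al. (2022) concerns the oracle procedure, for which the conditional distribution $P_{\mathbf X|\mathbf Z}$ is known.

### 3.1 Estimating the false discovery proportion

Put $\widetilde{\mathbf X}_0=\widetilde{\mathbf X}$. Given the data, draw $\widetilde{\mathbf X}_1,\dots,\widetilde{\mathbf X}_B$ independently from
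$$\bigotimes_{i=1}^n P_{\mathbf X|\mathbf Z}(\cdot\mid\mathbf Z_i).\tag{1}$$
Let $T_{j,b}$ be $T_j$ computed with $\widetilde{\mathbf X}_b$ in place of $\widetilde{\mathbf X}$. For $0\le b\le B$, define
$$V_b(t)=\frac1m\sum_{j\in\mathcal M_0}\mathbf 1\{T_{j,b}\ge t\},\qquad W_b(t)=\frac1m\sum_{j\in\mathcal M_1}\mathbf 1\{T_{j,b}\ge t\},$$
and let $\bar V$ and $\bar W$ be their averages over $b=0,\dots,B$. All these functions are nonincreasing in $t$. The false discovery proportion (FDP) and its 2dFDR+ estimate are
$$\mathrm{FDP}(t)=\frac{V_0(t)}{m^{-1}\vee R(t)},\qquad \widetilde{\mathrm{FDP}}(t)=\frac{\bar V(t)+\bar W(t)}{m^{-1}\vee R(t)}.\tag{2}$$
The sum $\bar V+\bar W$ runs over all features, so it can be computed without knowing $\mathcal M_0$.

### 3.2 Choosing the cutoff

Fix $q\in(0,1)$ and let
$$\mathcal F_q=\{t\in[0,\infty)^2:\widetilde{\mathrm{FDP}}(t)\le q\},\qquad t^*\in\operatorname*{arg\,max}_{t\in\mathcal F_q}R(t).$$
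A maximizer exists because $\mathcal F_q$ contains all sufficiently large cutoffs and $R$ takes finitely many values. Ties may be broken by any measurable rule. The procedure rejects the hypotheses in $\mathcal D(t^*)$.

## 4 FDR Control and Power Analysis

The following are Assumptions 1–3 of Roy et al. (2022), in the present notation. Limits are taken as $n,m\to\infty$.

**Assumption 1.** The features $Y_1,\dots,Y_m$ are independent given $(\mathbf X,\mathbf Z)$, and the null features are independent given $\mathbf Z$.

**Assumption 2.** We have $m_0/m\to\pi_0\in(0,1)$. There are continuous functions $\widetilde V$ and $\widetilde S$ on $[0,\infty)^2$ such that, for each $t$,
$$\frac1{m_0}\sum_{j\in\mathcal M_0}\mathbb P(T_j\ge t\mid\widetilde{\mathbf X},\widetilde{\mathbf Z})\to^p\widetilde V(t),\qquad \frac1m\sum_{j=1}^m\mathbb P(T_j\ge t\mid\widetilde{\mathbf X},\widetilde{\mathbf Z})\to^p\widetilde S(t).$$

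For the last assumption, let $\mathbb P_0(\cdot\mid\widetilde{\mathbf Y}_j,\widetilde{\mathbf Z})$ denote probability with $\widetilde{\mathbf Y}_j$ and $\widetilde{\mathbf Z}$ held fixed and $\widetilde{\mathbf X}$ redrawn from (1).

**Assumption 3.** There are cutoffs $a_1=(t_{0,1},0)$ and $a_2=(0,t_{0,2})$ and constants $c,q'$ such that $\widetilde S(t_{0,1},t_{0,2})>c>0$ and
$$\frac{\pi_0\widetilde V(a_k)+u_k}{\widetilde S(a_k)}\le q'<q,\qquad k=1,2.$$
Here $u_k=\limsup U_k$, where
$$U_1=\frac1m\sum_{j\in\mathcal M_1}\mathbb P_0(T_j^M\ge t_{0,1}\mid\widetilde{\mathbf Y}_j,\widetilde{\mathbf Z}),\qquad U_2=\frac1m\sum_{j\in\mathcal M_1}\mathbb P_0(T_j^C\ge t_{0,2}\mid\widetilde{\mathbf Y}_j,\widetilde{\mathbf Z}).$$

The upper limits may be read almost surely or in probability, since we use only $U_k\le u_k+o_p(1)$. If $u_k$ is random, we replace it by its essential supremum, which satisfies the same inequalities.

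**Theorem 1** (Roy et al., 2022, Theorem 2). *Under Assumptions 1–3, as $n,m,B\to\infty$,*
$$\mathbb E\big[(\mathrm{FDP}(t^*)-q)_+\big]\to0.$$
*In particular, $\limsup\mathbb E[\mathrm{FDP}(t^*)]\le q$.*

No relation between $B$ and $(n,m)$ is imposed. The conclusion therefore also holds for iterated upper limits in either order, since a failure of either would give a failure along a diagonal sequence.

The power guarantee of Roy et al. (2022) follows as in their paper. The one-dimensional (1d) procedure maximizes $R$ over the cutoffs in $\mathcal F_q$ with $t_1=0$. Let $\mathrm{TP}_{\rm 1d}$ and $\mathrm{TP}_{\rm 2d}$ count the true positives of that procedure and of 2dFDR+.

**Corollary 1.** *In the setting of Theorem 1, $\mathbb P\{\mathrm{TP}_{\rm 2d}\ge(1-q-\epsilon)\mathrm{TP}_{\rm 1d}\}\to1$ for every $\epsilon>0$.*

**Remark 1.** The proof uses neither the second half of Assumption 1 nor the continuity of $\widetilde S$. The first half of Assumption 1 enters only through two of its consequences:

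- the null features are jointly independent of $\mathbf X$ given $\mathbf Z$;
- for each $t$, the variances of $V_0(t)$ and $R(t)$ given $(\widetilde{\mathbf X},\widetilde{\mathbf Z})$ tend to zero in probability.

Theorem 1 thus extends to dependent features, with these two properties in place of Assumption 1.

## 5 Conclusion

The asymptotic validity of 2dFDR+ rests on three facts. Each resampled null count has the distribution of the observed one. Two feasible cutoffs confine the search to a rectangle and guarantee a positive fraction of rejections. On that rectangle, monotonicity reduces the comparison of the counts to a finite grid. Like the original theorem, the result assumes that $P_{\mathbf X|\mathbf Z}$ is known and does not address the error from estimating it.

## A Appendix

Section A.1 explains why the equality in distribution does not suffice on its own. Section A.2 contains the proofs and does not depend on Section A.1.

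### A.1 Discussions on Assumptions 2 and 3

Step 2 of the proof uses Assumption 3, and Step 3 uses the continuity in Assumption 2. The following example shows that the theorem fails if either is dropped.

**Example 1.** Let $q<\pi_0<1$ and $m_0=\lfloor\pi_0m\rfloor$. Let $Z$ be constant and $X\sim\mathrm{Unif}(0,1)$. Set $Y_j=0$ for $j\in\mathcal M_0$ and $Y_j=X$ otherwise, so that Assumption 1 holds. For $h\ge1$, define
$$T_j=\begin{cases}(h+X_1/n,\ h+X_2/n)&\text{if }\widetilde{\mathbf Y}_j=0,\\ (h+2,\ h+2)&\text{if }\widetilde{\mathbf Y}_j=\widetilde{\mathbf X},\\ (0,0)&\text{otherwise.}\end{cases}$$
The cutoff $t=(h+X_1/n,\ h+X_2/n)$ rejects every hypothesis. As $n,m,B\to\infty$, it satisfies
$$\widetilde{\mathrm{FDP}}(t)=\pi_0(1-X_1)(1-X_2)+o_p(1).$$
Whenever this cutoff is feasible, $\mathrm{FDP}(t^*)=m_0/m$. A product of two independent uniform variables is below $x\in(0,1)$ with probability $x(1-\log x)$. Hence
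$$\liminf\mathbb E[\mathrm{FDP}(t^*)]\ge q\{1+\log(\pi_0/q)\}>q.$$

For $h=n$, Assumption 2 holds with $\widetilde V=\widetilde S=1$, and only Assumption 3 fails. For $h=1$, the limits are $\widetilde V(t)=\mathbf 1\{t\le(1,1)\}$ and $\widetilde S(t)=\pi_0\widetilde V(t)+(1-\pi_0)\mathbf 1\{t\le(3,3)\}$. Assumption 3 then holds with $t_{0,1}=t_{0,2}=2$ and $u_1=u_2=0$, and only continuity fails.

### A.2 Technical details

**Proof of Theorem 1.** Write $v=\pi_0\widetilde V$ and $K=[0,t_{0,1}]\times[0,t_{0,2}]$. We use Chebyshev's inequality in the following form.

$(*)$ An average of $N$ conditionally independent $[0,1]$-valued variables has conditional variance at most $1/N$. It therefore differs from its conditional mean by $o_p(1)$ as $N\to\infty$.

**Step 1: a fixed cutoff.** By Assumption 1 and i.i.d. sampling, given $(\widetilde{\mathbf X},\widetilde{\mathbf Z})$ the entries $Y_{i,j}$ are independent, with laws $P_{Y_j|\mathbf X,\mathbf Z}(\cdot\mid\mathbf X_i,\mathbf Z_i)$. The $T_j$ are thus conditionally independent, and $(*)$ with Assumption 2 gives, for each fixed $t$,
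$$V_0(t)\to^p v(t),\qquad R(t)\to^p\widetilde S(t).\tag{3}$$

For $j\in\mathcal M_0$ these laws do not depend on $\mathbf X_i$, so the whole array $(\widetilde{\mathbf Y}_j)_{j\in\mathcal M_0}$ is independent of $\widetilde{\mathbf X}$ given $\widetilde{\mathbf Z}$. Given this array and $\widetilde{\mathbf Z}$, each of $\widetilde{\mathbf X}_0,\dots,\widetilde{\mathbf X}_B$ therefore has law (1). Hence every $V_b(t)$ has the same distribution as $V_0(t)$, and
$$\mathbb E|\bar V(t)-v(t)|\le\frac1{B+1}\sum_{b=0}^B\mathbb E|V_b(t)-v(t)|=\mathbb E|V_0(t)-v(t)|\to0.\tag{4}$$
The limit follows from (3), since $0\le V_0\le1$.

**Step 2: reduction to $K$.** Let $k\in\{1,2\}$. Given the data, $W_1(a_k),\dots,W_B(a_k)$ are independent with mean at most $U_k$. The term $b=0$ contributes at most $1/(B+1)$ to $\bar W$, so $(*)$ gives $\bar W(a_k)\le u_k+o_p(1)$. As a limit of nonincreasing functions, $\widetilde S$ is nonincreasing, so $\widetilde S(a_k)>c$. Now (3), (4) and Assumption 3 give $\widetilde{\mathrm{FDP}}(a_k)\le q'+o_p(1)$, and the event
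$$A=\{a_1\in\mathcal F_q,\ a_2\in\mathcal F_q,\ R(a_1)\ge c\}$$
has probability tending to one.

On $A$ there is a cutoff $\tau\in K\cap\mathcal F_q$ with $\mathcal D(\tau)=\mathcal D(t^*)$. If $t^*\in K$, take $\tau=t^*$. Otherwise $t^*\ge a_k$ for some $k$, so $\mathcal D(t^*)\subseteq\mathcal D(a_k)$. Maximality of $R(t^*)$ forces equality, and we take $\tau=a_k$. In both cases $R(\tau)=R(t^*)\ge R(a_1)\ge c$.

**Step 3: rounding the cutoff.** Fix $\epsilon>0$. Since $v$ is uniformly continuous on $K$, a fixed rectangular grid divides $K$ into finitely many closed cells, on each of which $v$ varies by at most $\epsilon$. Let $G$ be the set of their corners and put
$$\Delta=\sum_{g\in G}\big\{|V_0(g)-v(g)|+|\bar V(g)-v(g)|\big\}.$$
By (4), $\mathbb E\Delta\to0$. On $A$, let $\tau^-\le\tau\le\tau^+$ be the lower and upper corners of a cell containing $\tau$. By monotonicity,
$$V_0(\tau)-\bar V(\tau)\le V_0(\tau^-)-\bar V(\tau^+)\le v(\tau^-)-v(\tau^+)+\Delta\le\epsilon+\Delta.$$
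Since $\tau$ is feasible and $\bar W\ge0$, (2) shows that on $A$
$$\mathrm{FDP}(t^*)-q\le\mathrm{FDP}(\tau)-\widetilde{\mathrm{FDP}}(\tau)\le\frac{\epsilon+\Delta}{c}.$$
Off $A$ the FDP is at most one. Therefore
$$\mathbb E\big[(\mathrm{FDP}(t^*)-q)_+\big]\le\frac{\epsilon+\mathbb E\Delta}{c}+1-\mathbb P(A)\to\frac\epsilon c.$$
As $\epsilon$ was arbitrary, the theorem follows. $\square$

**Proof of Corollary 1.** The 1d cutoff belongs to $\mathcal F_q$, so $|\mathcal D(t^*)|\ge\mathrm{TP}_{\rm 1d}$. Hence
$$\mathrm{TP}_{\rm 2d}=\{1-\mathrm{FDP}(t^*)\}\,|\mathcal D(t^*)|\ge\{1-\mathrm{FDP}(t^*)\}\,\mathrm{TP}_{\rm 1d}.$$
By Theorem 1 and Markov's inequality, $\mathrm{FDP}(t^*)\le q+\epsilon$ with probability tending to one. $\square$
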